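# Expected Number of Steps of a Shortest Simplex Run for a Gaussian Linear Program with a Convexity Constraint and Many Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

*Consider the linear program*

$$\min \sum_j c_j\lambda_j,\qquad \sum_j P_j\lambda_j=0,\quad \sum_j\lambda_j=1,\quad \lambda\ge0,$$

*with $m+1$ equations and $n$ columns. The columns $(P_j,c_j)$ are independent standard normal vectors, except that the first $m+1$ are conditioned to form a feasible basis. Let ITER be the least number of simplex steps, each strictly improving, that lead from this basis to the optimum. We prove that for an absolute constant $C$, large $m$, and $n\ge\exp((\log m)^C)$,*

$$m\ \le\ \mathbb E\,\mathrm{ITER}\ \le\ m+O\!\left(\frac{m}{\min(m,\log n)^{1/C}}\right).$$

*In this range the expected number of steps is therefore asymptotic to $m$, uniformly in $n$. The entering columns are chosen with knowledge of the optimal basis. The result counts pivots; it does not bound running time or the largest-coefficient rule.*

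## The Approach

Dantzig [5] estimated the number of Phase II steps for this program under the largest-coefficient rule. For the parameters he conjectured to be typical, he obtained $4.2m+5.5\log(n-m-1)$. His estimate rests on the unproved assumption that the origin is uniformly placed in each covering simplex.

The rigorous bounds that followed are superlinear. For rotation-invariant programs in $m$ variables with $n$ inequalities, Borgwardt [4] bounded the expected shadow path by $O(m^2n^{1/(m-1)})$. For Gaussian data its order is $m^{3/2}\sqrt{\log n}$ as $n\to\infty$. Adler and Megiddo [1] obtained quadratic bounds in a sign-invariant model. See also [2, 10] for smoothed bounds and [3] for diameters of random polytopes. These models differ from ours, and I know of no published linear bound for Gaussian programs, even for a shortest path.

The Hirsch bound for our program is $m+1$. It fails in general, both for monotone paths [11] and for arbitrary paths [9]. We show that it is asymptotically the right answer for a Gaussian program with quasi-polynomially many columns or more. Compared with [5], the coefficient of $m$ becomes 1, the logarithmic term disappears, and nothing is assumed about the iterates. In return we use a different entering rule and normal columns, and we say nothing about the range $n\le4m$ tabulated there.

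The proof has three parts.

1. Two exchange lemmas show that $O(K)$ specially designed columns let us exchange $K^2$ given columns in $K^2+O(K)$ improving steps.
2. We plan weights that move gradually from the starting basis to the optimal one. Along this plan, each designed column has to be prescribed in only $K^{O(1)}$ directions and can be left random in all others.
3. Such columns are present, to sufficient accuracy, among the $n$ given ones.

Throughout, $m$ is large and $K$ is an integer with

$$(\log m)^3\le K,\qquad K^{C_0}\le\min(m,\log n).\tag{1}$$

The absolute constant $C_0$ is chosen last. Constants in $O(\cdot)$, $\Omega(\cdot)$, $\lesssim$ and $\asymp$ are absolute and do not depend on it.

A number is *moderate* if it is at most $\exp(K^{O(1)})$. Thus $m$ is moderate, and so is a product of $K^{O(1)}$ moderate numbers. A square matrix is *well conditioned* if it and its inverse have moderate norms. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(K)}$. We intersect $m^{O(1)}$ such events without comment.

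## Geometry of the Exchanges

In a nondegenerate program, two feasible bases with $m$ common columns are adjacent. Passing to the one with lower value is a simplex step with the usual ratio test.

This section is deterministic, and we allow ourselves to invent columns. Costs are $O(1)$ and column lengths are moderate.

A *frame* is a set $F$ of $m$ columns with $P_F$ well conditioned. A feasible basis containing a frame has a well conditioned matrix $[P;\mathbf 1^T]$, since the Schur complement of $P_F$ is at least 1. A run is *robust* if every basis contains a frame, and all basic weights and all decreases of the objective have moderate reciprocals.

A *target* on a set $E$ is a pair $(v,\omega)$, where $v$ is supported on $E$, and $\omega$ and the entries $v_j$, $j\in E$, are moderate and at least 1. Its *carrier* is the column with $P$-part $-Pv/\omega$ and cost $-1/2$. Giving the carrier weight $\omega$ and normalizing produces a feasible point of value

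$$z(v,\omega)=\frac{c\cdot v-\omega/2}{\mathbf 1\cdot v+\omega}.$$

We write weights unnormalized. In the next two lemmas, targets are supplied on whichever sets the proof requests. Their values are assumed to be at most $1/4$ and to decrease, from the value of the current basis onward, by at least $m^{-2}$ each time. Carriers are shifted slightly, using a parameter $\delta>0$ that is sufficiently small but has moderate reciprocal. Each run ends within $m^{-3}$ of the value of its last target.

**Lemma 1 (slow exchange).** *Let $F,F'$ be frames with $r=|F\setminus F'|\le K^{O(1)}$. A robust run of at most $4r$ steps leads from a feasible basis containing $F$ to one containing $F'$. It uses at most $3r$ targets, on sets between $F\cap F'$ and $F\cup F'$.*

*Proof.* Work modulo the span of the common columns. After a column of $F\setminus F'$ is removed, some column of $F'\setminus F$ is at distance at least $\sigma_{\min}(P_{F'})/\sqrt r$ from the span of the rest. Insert it and repeat. Each exchange reduces the $r\times r$ determinant by at most a moderate factor, so all the intermediate sets are frames. It therefore suffices to treat $F=E+p$ and $F'=E+p'$.

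Take three targets $(v^i,\omega_i)$ on $E$, and shift their carriers $a^i$ so that

$$\omega_i a^i=-Pv^i+(-1)^i\delta P_p .$$

First step to $E+p+a^1$, which has weights $(v^1,\delta,\omega_1)$. Then step to $E+a^1+a^2$, which has weights $(v^1+v^2,\omega_1,\omega_2)$.

Write $P_p=\theta P_{p'}+P_Ew$. Here $|w|$ and $|\theta|^{\pm1}$ are moderate.

- If $\theta<0$, finish at $E+p'+a^2$, with weights $(v^2-\delta w,-\delta\theta,\omega_2)$.
- If $\theta>0$, pass through $E+a^2+a^3$ and finish at $E+p'+a^3$, with weights $(v^3+\delta w,\delta\theta,\omega_3)$.

A basis with two carriers has a value that is a proper weighted average of the two target values. A basis with one carrier has the target value, up to $\delta$ times a moderate number. Each $E+a^i$ is a frame. Hence the run is robust. ∎

**Lemma 2 (fast exchange).** *Let $S^0,\dots,S^r$, with $1\le r\le2K$, be sets of $m-K$ columns such that*

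$$S^i=(S^{i-1}\setminus U_i)\cup V_i .$$

*Suppose the $K$-element sets $U_i,V_i$ are pairwise disjoint and each $S^{i-1}\cup V_i$ is a frame. Then there are vectors $h_1,\dots,h_K$ of length at most 1, orthogonal to every $P_j$ with $j\in S^0\cap S^r$, that have the following property.*

*Add a set $\mathcal H$ of $K$ columns, called guides, with costs $1/2$ and $P$-parts $h_j+Pq_j$. The $q_j$ may be any vectors of moderate length, supported on $S^0\cap S^r$, with $\mathbf 1\cdot q_j=c\cdot q_j=0$. Then all $S^i\cup\mathcal H$ are frames. A robust run of $r(K+1)$ steps leads from a feasible basis containing $S^0\cup\mathcal H$ to one containing $S^r\cup\mathcal H$. It uses one target on each set $E_i=(S^{i-1}\cap S^i)\cup\mathcal H$.*

*Proof.* Let the $K$ rows of $W_i$ be an orthonormal basis of $(\operatorname{span}P_{S^i})^\perp$. The matrices

$$A_i=W_{i-1}P_{V_i},\qquad A_i'=W_iP_{U_i}$$

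are well conditioned. The product

$$[W_0;\dots;W_r]\,[P_{V_1},\dots,P_{V_r},W_r^T]$$

is block triangular, with diagonal $A_1,\dots,A_r,I$. So for any moderate $K\times K$ matrices $H_i$, the equations $W_iH=H_i$ have a moderate solution whose columns lie in the joint row space of the $W_i$. We now choose the $H_i$.

For $i<r$ define the row vector $p_i=\pm(1,-1,0,\dots,0)A_{i+1}^{-1}$, and put $p_r=\pm(1,0,\dots,0)$. For $i\ge1$, choose the sign so that an entry of $-p_iA_i'$ of largest absolute value is positive. After reordering $V_i$ and $U_i$,

$$\alpha:=p_{i-1}A_i=(1,-1,0,\dots,0),\qquad \beta:=-p_iA_i',\qquad \beta_K=\max_j|\beta_j|.$$

Let $X$ be upper triangular, with first row $(1,3,4,\dots,K+1)$ and all other entries on or above the diagonal equal to 1. Its $s$-th column $X_s$ will give the weights on $V_i$ after $s$ exchanges.

The weights on $U_i$ are vectors $u^s$. For $0\le s<K$, put $u^s_j=0$ for $j\le s$ and $u^s_j=\kappa:=1/(2K\beta_K)$ for $s<j<K$. Determine $u^s_K$ by $\beta u^s=K-s$; then $u^s_K\ge1/(2\beta_K)$. Put $u^K=0$.

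Let $Y$ have columns $Y_s=u^0-u^s$, $1\le s\le K$. It is well conditioned because $(u^0,\dots,u^{K-1})$ is triangular with the diagonal just described. Its leading minors of order $s<K$ are $\kappa^s$. By construction,

$$\alpha X=\beta Y=(1,2,\dots,K).$$

Choose a well conditioned $H_0$ with $p_0H_0=\mathbf 1^T$, and set

$$H_i=-A_i'\,Y X^{-1}A_i^{-1}H_{i-1},$$

using the matrix $Y$ of block $i$. By induction $p_iH_i=\mathbf 1^T$, and every $H_i$ is well conditioned. Let the $h_j$ be the columns of $\delta_0H$, with $\delta_0>0$ to be chosen. Since $W_i$ maps the guides to $\delta_0H_i$, each $S^i\cup\mathcal H$ is a frame.

Fix a block $i$ and put $Z=-H_{i-1}^{-1}A_iX$. Both $W_{i-1}$ and $W_i$ annihilate

$$P_{V_i}X-P_{U_i}Y+HZ .$$

The columns of this matrix therefore lie in the span of $P_{S^{i-1}\cap S^i}$. Hence there are vectors $e^0,\dots,e^K$, all with the same image under $P$, of the following form. The vector $e^0$ is $u^0$ on $U_i$ and zero elsewhere. For $s\ge1$, the vector $e^s$ is

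- $u^s$ on $U_i$ and $X_s$ on $V_i$;
- $Z_s/\delta_0$ on the guides;
- on $S^{i-1}\cap S^i$, a moderate vector independent of $\delta_0$, plus a combination of the $q_j$.

Let $(v,\omega)$ be the target on $E_i$, with value $z\le1/4$. Since $\mathbf 1^TZ=-(1,\dots,K)$,

$$(c-z\mathbf 1)\cdot(e^s-e^{s-1})=-\frac{1/2-z}{\delta_0}+(\text{a moderate term independent of }\delta_0).$$

Choose $\delta_0$, with moderate reciprocal, so that this is at most $-1$ and $|h_j|\le1$.

Shift the carrier to $-P(v+\delta e^0)/\omega$. For small $\delta$, the weights $(v+\delta e^s,\omega)$, $s=0,\dots,K$, are positive on successive adjacent bases and have decreasing values. Each of these bases contains a frame: the tableau block from $V_i$ to $U_i$ is $YX^{-1}$, whose leading minors have moderate reciprocals. One step brings in the carrier and $K$ more exchange $U_i$ for $V_i$. ∎

## The Distribution and the Two End Bases

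From now on the columns have the law stated in the abstract, so the program is almost surely nondegenerate. Any nondegenerate normal law with $\mathbb EP_j=0$ reduces to this one by row operations and a rescaling of the objective.

Let $B^+$ be the starting basis. The other columns form a feasible program w.o.p., since by Wendel's formula [12] they fail to do so with probability at most $2^{m+2-n}n^m$. Let $B^-$ be its optimal basis and $c=\pi\cdot P+z^-$ its solution plane. Given these two bases, the remaining columns are independent normal vectors conditioned to lie above that plane. We call them the *pool*.

Rotate so that $\pi$ points along the last axis, and write $P_j=(G_j,f_j)$ with $G_j\in\mathbb R^{m-1}$. Divide all costs by $\sqrt{\log n}$. Let $z^\pm$ be the values of $B^\pm$, and let $x^\pm$ be their weights, scaled to have sum $M=m^2/K^2$.

**Lemma 3.** *W.o.p. the following hold.*

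*(a) In either basis, the $j$-th smallest weight satisfies $e^{-K}\le x_{(j)}\lesssim j/K$. Also $x_{(j)}\gtrsim j/K^2$ for $j\ge K$.*

*(b) On both bases, $e^{-K}\le|f_j|\lesssim K^2$.*

*(c) $-2\le z^-\le-1$ and $|\pi|\le K/\log n$. Moreover $|c_j|\le K^{-10}$ on $B^+$ and $|c_j-z^-|\le K^{-10}$ on $B^-$.*

*Given $\pi,z^-,x^\pm$ and the entries of $f,c$ on the two bases, compare the law of $G$ on $B^+\cup B^-$ with that of a standard Gaussian map on $\{x^+,x^-\}^\perp$. The first has a density with respect to the second, of $L^2$ norm $m^{O(1)}$.*

By Cauchy–Schwarz, such a density preserves overwhelming probability. By (b) and (c), the columns of $B^+$ lie above the solution plane of $B^-$. Thus $B^-$ is w.o.p. optimal for the whole program.

*Proof.* We use two standard facts. First, given the kernel of an $r\times(r+1)$ Gaussian matrix, its restriction to the orthogonal complement has the Gaussian law weighted by $|\det|$. Second, the absolute determinant of an $r\times r$ Gaussian matrix is a product of independent chi variables, so

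$$\mathbb E\det{}^4/(\mathbb E\det{}^2)^2=(r+1)(r+2)/2 .$$

Hence weighting by $|\det|$ or $\det^2$ gives a density of $L^2$ norm $O(r)$.

For $B^+$, the weights are proportional to independent half-normal variables. Given the weights, $P$ is Gaussian on $(x^+)^\perp$ with the weight $|\det|$. Both $\pi$ and the costs on $B^+$ are independent of it. The claims for $B^+$ follow from binomial and normal tail bounds and the boundedness of the normal density.

For $B^-$, return temporarily to unscaled costs. Put $s=(1+|\pi|^2)^{1/2}$ and $\eta=-z^-/s$. A given feasible basis is optimal with probability $\Phi(\eta)^{n-2m-2}$, where $\Phi$ is the normal distribution function. So

$$\Pr(\eta<\sqrt{\log n})\le n^{m+1}\exp(-n^{2/5}).$$

Also, all costs exceed $-2\sqrt{\log n}$ except with probability $1/n$. This gives the bounds on $z^-$.

Let $\lambda=x^-/M$, $\beta=-\eta\pi$, and $g_j=(I+\pi\pi^T)^{1/2}P_j+\beta$. Then

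$$|P_j|^2+c_j^2=|g_j|^2+\eta^2,\qquad \beta=g\lambda .$$

Make the substitutions $c\to(\pi,z^-)$, then $(P,\pi,z^-)\to(g,\beta,\eta)$, then $\beta\to\lambda$. Their Jacobians are $|\det[g;\mathbf 1^T]|/s$, $s^{-m}\eta^{-m}$ and $|\det[g;\mathbf 1^T]|$. Given $\eta$, the density of $(g,\lambda)$, with $\lambda$ in the unit simplex, is therefore proportional to

$$e^{-\sum|g_j|^2/2}\,\det[g;\mathbf 1^T]^2\,\bigl(1+|g\lambda|^2/\eta^2\bigr)^{-(m+1)/2}.\tag{2}$$

Write the last factor as $\mathbb E e^{-R|g\lambda|^2/\eta^2}$, with $R$ a Gamma variable of shape $(m+1)/2$. Regard $R$ as an extra coordinate and put $a=2R/\eta^2$. Given $R$ and $\lambda$, the rows of $g$ are $N(0,(I+a\lambda\lambda^T)^{-1})$, apart from the squared determinant weight. Integrating out $g$ leaves the factor

$$\Bigl(1+\frac a{m+1}\Bigr)(1+a|\lambda|^2)^{-(m+2)/2}.$$

Write its second term as $\mathbb Ee^{-aR'|\lambda|^2}$, with $R'$ Gamma of shape $(m+2)/2$. In the resulting joint law each of $R,R'$, given the other, is stochastically below a Gamma variable of shape $m/2+2$. Both are therefore at most $2m$ w.o.p.

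Given $R,R'\le2m$, the vector $\xi=(m+1)\lambda$ has density proportional to $e^{-\theta|\xi|^2}$ on its simplex, with $\theta\le8/\log n$. This is the law of independent variables with density proportional to $e^{-b\xi-\theta\xi^2}$ on $[0,\infty)$, conditioned on their sum. Choose $b=1-o(1)$ so that their mean is 1. By log-concavity, the density of the sum at its mean is $\gtrsim m^{-1/2}$. So the density of any $m$ coordinates is at most $O(\sqrt m)$ times the product density. Binomial tail bounds now give (a).

Next fix $R,\lambda$ and drop the determinant weight. Then $g^\perp=g-\beta\lambda^T/|\lambda|^2$ is standard Gaussian on $\lambda^\perp$ and independent of $\beta$. W.o.p. $|\beta|^2\lesssim m|\lambda|^2\lesssim K$. Moreover,

$$sf_j=\frac{\pi}{|\pi|}\cdot g_j^\perp-|\beta|\Bigl(\frac{\lambda_j}{|\lambda|^2}-1\Bigr).$$

This gives (b). The rest of (c) follows from $|\pi|=|\beta|/\eta$ and $c_j=z^-+|\pi|f_j$, after scaling.

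Finally, given $\pi,z^-,f$, the density of $G$ on $B^-$ is Gaussian times $|\det[G;f;\mathbf 1^T]|$, restricted to feasible bases. Apply the first fact to $G|_{f^\perp}$. Given $x^-$ also, the weight becomes the squared determinant of $G$ on $\{f,x^-\}^\perp$. For $B^+$ it is the first power. The two bases are conditionally independent, which proves the last assertion. ∎

We condition on data satisfying (a)–(c). By the last assertion, we may treat $G$ on the two bases as standard Gaussian on $\{x^+,x^-\}^\perp$.

## Estimating the Weights Along a Planned Route

### The schedule

Put $T=\lfloor m/K^2\rfloor$ and $D(t)=\min(t,T-t)$. *Window* $t$ is the interval from $t-1$ to $t$.

A *node* is a pair $b=(\ell,t)$, where the scale $\ell\ge1$ is a power of two, $t$ is a multiple of $\ell$, and $D(t)\ge8\ell$. We invent $\ell$ pairs of columns, called *twins*, for each node. The $i$-th pair has lifetime $(t-4\ell+i,\ t+3\ell+i)$. Both members have *nominal weight* $w_j(t')$ equal to the distance from $t'$ to the complement of the lifetime. This is at least $2\ell$ when $|t'-t|\le\ell$. Let $d_b$ be $+1$ on one member of each pair of $b$, $-1$ on the other, and zero elsewhere.

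There are $N=O(T\log m)$ twins, and $O(\log m)$ of them enter or leave in each window. Choose integers $k_t\in[K^2,2K^2]$ with

$$\sum_{t=1}^Tk_t=m-K+N.\tag{3}$$

Let $S_0$ be $B^+$ without its $K+1$ lightest columns. To obtain $S_t$ from $S_{t-1}$, remove $k_t$ columns and add $k_t$ columns. Those removed are the twins due to leave, followed by the lightest remaining columns of $B^+$. Those added are the twins due to enter, followed by the heaviest unused columns of $B^-$. Then $|S_t|=m-K$, and $S_T$ is $B^-$ without its $K+1$ lightest columns.

A column of $B^+$ that leaves in window $\tau$ has nominal weight

$$w_j(t)=x_j^+\min(1,\,2-2t/\tau)_+ .$$

Use the mirror image for $B^-$. The omitted lightest columns have nominal weight zero. By Lemma 3(a), the slopes $2x_j/\tau$ are $O(K)$, and they are $\gtrsim1$ for $\tau\ge2$. The support of $w(t)$ is $S_t$, and $w(t)\perp d_b$ for all $b$.

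Call a column *$u$-heavy at $t$* if $w_j\ge u$ throughout $[t-u,t+u]$. For $u\ge1$, a column of $S_t$ that is not $u$-heavy enters or leaves within $O(u)$ windows of $t$. There are $O(K^2u)$ such columns.

### Corrections on heavy columns

Let $P^\circ=(\Gamma;f^\circ)$ consist of the columns of $B^\pm$ and an independent standard normal vector for each twin. Give the twins independent standard normal costs, divided by $\sqrt{\log n}$. Condition on these costs and on $f^\circ$; w.o.p. they are at most $K^{-10}$ and $K$ in absolute value on the twins. The remaining randomness is $\Gamma$, a standard Gaussian map on $\{x^+,x^-\}^\perp$. Below, "fixed" means not depending on $\Gamma$.

The twins will be shifted, so that the scheduled columns are

$$P=P^\circ+\sum_b\mu_bd_b^T .$$

For $u\ge K$, consider the vectors supported on the $u$-heavy columns at $t$ and orthogonal to $\mathbf 1,c,f^\circ,x^\pm$, all $d_b$, and possibly one more fixed vector. Only $O(\log m)$ of the $d_b$ meet $S_t$. So this space contains a fixed subspace $L$ with

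$$m-O(K^2u)\le\dim L\le\max(m-1-u,0).$$

We call $L$ a *correction space* for $(t,u)$. On it, $P=P^\circ$. Let $Q=(PL)^\perp$, which has dimension $O(K^2u)$, and let $\Pi$ be the orthogonal projection onto $Q$. Let $\rho_j$ be the rows of the pseudoinverse $(P|_L)^+$.

If $L\neq0$, then $|\rho_j|^2$ is at most the reciprocal of a chi-square variable with more than $u$ degrees of freedom. For a fixed $\zeta\perp L$, the Gaussian vector $\Gamma\zeta$ is independent of $\Gamma|_L$. Thus w.o.p.

$$|\rho_j|\lesssim u^{-1/2},\qquad |\rho_j\cdot P^\circ\zeta|\lesssim \frac{K|\zeta|}{\sqrt u},\qquad |\Pi P^\circ\zeta|\lesssim K\sqrt u\,|\zeta|+K^2\|\zeta\|_1.\tag{4}$$

The last term accounts for the row $f^\circ$.

### Cancelling the residual, scale by scale

The *parents* of $(\ell,t)$ are $(2\ell,t)$ if $2\ell$ divides $t$, and $(2\ell,t\pm\ell)$ otherwise. A bar denotes the average over the parents.

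For a node $b=(\ell,t)$, let $w_b$ be $w(t)$ with the twins of scale at most $\ell$ set to zero. For a parent $a$ that is not a node, put $d_a=0$ and $w_a=x^\pm$, using the nearer end of $[0,T]$. Define the fixed vector

$$\zeta_b=w_b-\bar w+2\ell\,\bar d .$$

This vector has $O(K^2\ell)$ nonzero entries, each $O(K\ell)$. Indeed, if all parents are nodes, only twins of scale $2\ell$ and columns whose nominal weight has a corner within $\ell$ of $t$ contribute. Otherwise $D(t)=O(\ell)$, and each weight vector involved differs from $x^\pm$ in $O(K^2\ell)$ entries, by $O(K\ell)$ each. Hence

$$|\zeta_b|\lesssim K^2\ell^{3/2},\qquad \|\zeta_b\|_1\lesssim K^3\ell^2 .$$

Take a correction space $L\perp\zeta_b$ for $(t,K^4\ell)$ and set

$$q_b=-(P|_L)^+P^\circ\zeta_b,\qquad \mu_b=-\frac{P^\circ(\zeta_b+q_b)}{2\ell^2}=-\frac{\Pi P^\circ\zeta_b}{2\ell^2}.\tag{5}$$

By (4), w.o.p.

$$\|q_b\|_\infty\lesssim K\ell,\qquad |\mu_b|\lesssim K^5.\tag{6}$$

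These quantities depend only on the end bases and the twins of larger scale. So if twins are generated from large scales to small, each has conditional law $N(\pm\mu_b,I)$.

Let $\varphi_a(t)=(1-|t-t_a|/\ell_a)_+$. For integer $t$ put

$$y(t)=w(t)+\sum_{\text{nodes }a}\varphi_a(t)(\ell_ad_a+q_a),$$

and interpolate linearly in each window.

**Lemma 4.** *W.o.p. $w(t)/4\le y(t)\le2w(t)$ for every integer $t$. If $D(t)\ge8$, then $Py(t)=P^\circ\zeta$ for a fixed $\zeta$ with $\|\zeta\|_1=O(1)$.*

*Proof.* At most two nodes of each scale contribute at time $t$. If $q_a$ contributes to coordinate $j$, then $w_j(t)\ge K^4\ell_a$. By (6), these contributions total $O(w_j(t)/K^3)$. At most one $d_a$ contributes, and by at most $w_j(t)/2$. This proves the inequalities.

For a node $b=(\ell,t)$ put

$$y_b=w_b+\sum_{\ell_a\ge\ell}\varphi_a(t)(\ell_ad_a+q_a).$$

For a parent $a$ that is not a node, put $y_a=w_a$. All hats $\varphi$ of its scale or larger vanish at its time. Linearity of the hats between grid points gives

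$$y_b=\bar y+(w_b-\bar w)+\ell d_b+q_b .$$

We have $Px^\pm=0$ and $|d_b|^2=2\ell$. Induction from large scales, using (5), now gives

$$Py_b=P^\circ(\zeta_b+q_b)+2\ell^2\mu_b+\ell P^\circ d_b=\ell P^\circ d_b .$$

Finally, $y(t)-y_{(1,t)}$ consists of the nominal weights of $O(1)$ twin pairs of scale 1. ∎

**Lemma 5.** *Let $F$ be a fixed set of $m$ columns with $S_{t-1}\cap S_t\subseteq F\subseteq S_{t-1}\cup S_t$, or let $F$ be $B^\pm$ without its lightest column. Then w.o.p. $F$ is a frame.*

*Proof.* Put

$$N_0=\sum_b\frac{\zeta_bd_b^T}{2\ell_b^2},\qquad N_1=\sum_b\frac{q_bd_b^T}{2\ell_b^2}.$$

Every $q_b$ is orthogonal to every $d_a$, so $N_0N_1=N_1^2=0$. By (5),

$$P=P^\circ(I-N_0)(I-N_1).$$

If $F$ contains a twin of $b$, it contains the support of $q_b$. Thus $I-N_1$ maps $\mathbb R^F$ onto itself and is well conditioned.

The fixed matrix $N_0$ is nilpotent of order $O(\log m)$, because $d_a\cdot\zeta_b\ne0$ only when $a$ is a parent of $b$. So $I-N_0$ is well conditioned. It also fixes $x^\pm$.

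The set $F$ omits the lightest column of each end basis, and these have weights at least $e^{-K}$. Hence $I-N_0$, followed by projection onto $\{x^+,x^-\}^\perp$, maps $\mathbb R^F$ with moderate distortion onto a fixed $m$-dimensional space $V$. The projection does not affect $P^\circ$.

By Lemma 3(b), the norm of $f^\circ$ on $V$ has moderate reciprocal. On its kernel in $V$, the map $\Gamma$ is a square standard Gaussian matrix, whose least singular value is at least $e^{-K}$ w.o.p. So $P^\circ|_V$ is well conditioned. ∎

## Estimating the Decrease of the Objective

Put $t_1=K^4$. For each window $t_1<t\le T-t_1$, group as many of its $k_t$ exchanges as possible into fixed blocks of $K$. By Lemma 5, Lemma 2 applies to these blocks and provides guides $\mathcal H_t$. The run has three phases.

1. **Opening.** Use slow exchanges from $B^+$ without its lightest column to $S_{t_1}\cup\mathcal H_{t_1+1}$.
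2. **Middle.** In each window $t$, perform the fast blocks. Except in the last window, continue by at most $2K$ slow exchanges to $S_t\cup\mathcal H_{t+1}$.
3. **Closing.** Use slow exchanges to $B^-$ without its lightest column. One last step brings that column in.

The opening and the closing each have at most $3K^6$ exchanges. We must supply targets with decreasing values. For a requested set $E$ and a time $t'$, take

$$v_j=\max(y_j(t'),1)\quad(j\in E),\qquad v_j=0\quad(j\notin E),\tag{7}$$

where $y_j=0$ on the guides.

*Middle phase.* Take $\omega=K^{19}$. A window needs at most $8K$ targets, and we give them increasing times in that window, at least $K^{-2}$ apart from each other and from its ends. Only columns that enter or leave within $O(1)$ windows, and the guides, are changed by (7). So $\|v-y(t')\|_1\lesssim K^3$. The total weight is $\asymp M$. Thus (7) changes the value by $O(K^3/M)$.

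In window $t$, the nominal weight of $B^+$ falls by an amount $\alpha^+$, and that of $B^-$ rises by $\alpha^-$. Each basis has $\asymp K^2D(t)$ moving weights, so

$$K^2D(t)\lesssim\alpha^\pm\lesssim K^3D(t).$$

There are $O(D(t))$ living twins. Apart from the $q_b$, each changes weight by at most 2. The $q_b$ affect neither cost nor total weight. With $z=z(y(t'),\omega)$, we obtain

$$(c-z\mathbf 1)\cdot\bigl(y(t)-y(t-1)\bigr)=z\alpha^++(z^--z)\alpha^-+O(D(t)).$$

As an average of costs, $z$ lies in $[z^--K^{-10},K^{-10}]$. Since $z^-\le-1$, the right side is at most $-\Omega(K^2D(t))$. Between successive target times, $z(y(t'),\omega)$ therefore falls by $\Omega(K^4/M)$. This dominates the error from (7).

*Opening and closing.* Use (7) with $t'=t_1$ and $t'=T-t_1$, respectively. Now $O(K^6)$ entries change, by $O(K^5)$ each, so $\|v-y(t')\|_1\lesssim K^{11}$. The cost and total weight of $y(t')$ are within $O(K^{11})$ of those of $x^\pm$. Hence

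$$z(v,\omega)=\frac{Mz^\pm-\omega/2}{M+\omega}+O(K^{11}/M).$$

The same estimate holds in the adjacent middle window.

Since $z^+\ge-K^{-10}$ and $z^-\le-1$, the fraction has derivative $\asymp-1/M$ in $\omega$ in the opening and $\asymp1/M$ in the closing. Let $\omega$ run upward through $K^{12},2K^{12},\dots$ in the opening, and downward through these values in the closing. It stays at most $9K^{18}$.

The target values now decrease throughout, from below $z^+$ to above $z^-$, with gaps much larger than $m^{-2}$.

## Probability of Finding the Designed Columns

The carriers of the targets (7) are prescribed in all $m$ directions. We now use correction spaces to make them random in all but $K^{O(1)}$ directions.

For each middle window $t$, take a correction space $L$ for $(t,K^{21})$. Do the same for the opening and the closing, at $t=t_1$ and $t=T-t_1$. Then $\dim Q=O(K^{23})$, and the support of $L$ lies in every set on which a target is requested there.

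*Guides.* In Lemma 2 take $q_j=(P|_L)^+g$, with a fresh standard normal $g$ for each guide. Its $P$-part is

$$h_j+(I-\Pi)g,\qquad h_j\in Q,\quad |h_j|\le1 .$$

*Carriers.* Generate these after all the guides. Replace each target vector $v$ by $v+q$, where $q=-(P|_L)^+(Pv+\omega g)$ and $g$ is again fresh. The value is unchanged. The carrier becomes

$$-\Pi Pv/\omega+(I-\Pi)g,$$

plus the small shift from Lemma 1 or 2, which does not depend on $g$.

We check that $v+q$ is still a target. Split a coordinate vector into its parts in $L$ and $L^\perp$, and apply (4). This gives $|\rho_j\cdot P_i^\circ|\le2$ and $|\Pi P_i^\circ|\le K^{O(1)}$. By (6), and by normal tail bounds for the guides, every scheduled column and every guide then satisfies w.o.p.

$$|\rho_j\cdot P_i|\lesssim K^5,\qquad |\Pi P_i|\le K^{O(1)} .$$

Lemma 4, together with $\|v-y(t')\|_1\lesssim K^{11}$ and $\omega\le K^{19}$, yields

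$$\|q\|_\infty\lesssim K^{20},\qquad |\Pi Pv|\le K^{O(1)} .$$

On the support of $L$ we have $v_j\ge K^{21}/4$. So $v+q$ is a target, and w.o.p. the invented columns give a robust run from $B^+$ to $B^-$.

Next add independent normal noise of standard deviation $\delta_1$ to the $Q$-component and the cost of every guide and carrier. Because the run is robust, $\delta_1$ can be chosen with moderate reciprocal so that w.o.p. the same bases remain feasible and their values remain strictly decreasing.

Consider the conditional law $\nu$ of a twin, a perturbed guide or a perturbed carrier, given everything generated before it. On the events established above, outside a set of $\nu$-probability $e^{-\Omega(K)}$, two things hold.

* The column has $|f_j|\le K^{O(1)}$ and cost at least $-0.6$. By Lemma 3(c), it lies above the solution plane of $B^-$ if $C_0$ is large.
* The density of $\nu$ with respect to the pool law is at most $n^{1/4}\exp(K^{O(1)})$. Indeed, the $P$-part has a mean of length $K^{O(1)}$, and its covariance differs from the identity in at most $K^{O(1)}$ directions, where it is $\delta_1^2$. A scaled cost near $\pm1/2$ accounts for the power of $n$.

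Choose $C_0$ so that this density is at most $\sqrt n$.

Fewer than $m^2$ columns are needed. Allot $\lceil n^{3/4}\rceil$ separate pool columns to each. Examine them in turn, accepting a candidate with probability equal to the density divided by $\sqrt n$, and rejecting it on the exceptional set. W.o.p. some candidate is accepted, and its law is within $e^{-\Omega(K)}$ of $\nu$ in total variation.

Coupling these choices successively with the construction proves the following.

**Lemma 6.** *W.o.p. the given program contains a run from $B^+$ to $B^-$ with the three phases described above.*

## Expected Number of Steps

The opening and the closing take $O(K^6)$ steps. Window $t$ takes at most $(1+1/K)k_t+8K$ steps. By (3), the total is at most

$$(1+1/K)(m-K+N)+8KT+O(K^6)=m+O(m/K),$$

since $N=O(m\log m/K^2)$ and $T\le m/K^2$.

On the exceptional event we use Kalai's bound ([6, 7]; see [13, Theorem 3.10]). From any vertex of a $d$-dimensional polyhedron with at most $p$ facets, a generic linear objective that attains its optimum has a monotone path to that optimum of length at most $2p^{1+\log_2d}$. Apply this to the face spanned by $B^+$ and the true optimal basis, which has at most $2m+2$ facets. It gives $\mathrm{ITER}\le\exp(O(\log^2m))$ almost surely. Since $K\ge(\log m)^3$, the exceptional event contributes $o(1)$ to the expectation.

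For the lower bound, the optimal basis is w.o.p. disjoint from $B^+$. Each step changes one column, so then $\mathrm{ITER}\ge m+1$. We have proved:

**Theorem.** *There are absolute constants $C_0,C_1,m_0$ with the following property. Let the $n$ columns $(P_j,c_j)\in\mathbb R^{m+1}$ be independent standard normal vectors, with the first $m+1$ conditioned to form a feasible basis. Let ITER be the least number of strictly improving simplex steps from that basis to the optimum. If $m\ge m_0$ and the integer $K$ satisfies (1), then*

$$m\le\mathbb E\,\mathrm{ITER}\le m+C_1m/K,$$

*and $m+1\le\mathrm{ITER}\le m+C_1m/K$ with probability $1-e^{-\Omega(K)}$.*

When $\log n\ge(\log m)^{4C_0}$, we may take $K=\lfloor\min(m,\log n)^{1/C_0}\rfloor$. This gives the bound in the abstract. In particular $\mathbb E\,\mathrm{ITER}/m\to1$, uniformly in that range.

## Acknowledgments

The problem and the picture of covering simplices are Dantzig's [5]. Formula (2) is a Blaschke–Petkantschin computation of the kind Borgwardt [4] introduced to this subject. The description of non-revisiting paths by triangular matrices, used in Lemma 2, is related to the work of Lagarias, Prabhu and Reeds [8]. Joining short local paths along a planned route appears in [3]. The dyadic hats follow Lévy's midpoint construction. The first step of Lemma 1 is Steinitz exchange, and the selection from the pool is von Neumann's rejection method.
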